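# Continuous Harmonic Pole Placement: Obstructions and the Sharp Growth of the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic pole placement needs a periodic parameter that makes the solution of a Sylvester equation invertible. We determine when this parameter, or any real gain with prescribed poles, can depend continuously on the plant. The plants are real, smooth and periodic, with one input and $n$ states. On the plants that are exactly controllable at a given time, no continuous choice exists for $n\ge2$: under any continuous gain, the imaginary parts of the closed loop poles take every real value. On the plants that are exactly controllable at all positive times, a continuous choice exists if and only if $n\neq2$. For $n\ge3$ we also find its cost. A continuous design for all controllable plants with $d$ harmonics needs a gain of order $d\log d$ on some rotated copy of a fixed time invariant plant, although each copy alone needs only a bounded gain. This order is attained on these copies.

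## I. Introduction

Harmonic modeling turns a linear time periodic system into a time invariant system of infinite dimension. Riedinger and Daafouz [1] use it to extend the Sylvester method of pole placement. Given a target $\Lambda$ and a periodic parameter $G$, one computes the periodic solution of
$$\dot P=AP-P\Lambda-BG.\tag{1}$$
If $P(t)$ is invertible for all $t$, the gain $K=GP^{-1}$ assigns $\Lambda$. Theorem 5 of [1] gives a formula for $G$ that ensures invertibility, but its target depends on the plant and keeps the imaginary parts of the open loop poles. How to choose $G$ in general is left open in [1, Section IV-B].

For a single plant, much is known. Brunovský [2] showed that controllability allows the multipliers to be assigned. Abdelgalil and Georgiou [3], completing a program of Brockett, assign any transition matrix of positive determinant to a controllable time invariant plant. Liu, Zhang and Tsiotras [4] do so for time varying plants that are controllable on five consecutive intervals.

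A formula gives more than existence. Ackermann's formula is continuous on all controllable single-input time invariant plants, and it has an analogue for time varying plants whose controllability matrix is invertible at every instant [5]. We ask whether any formula covers all controllable periodic plants. We require only continuity, which is also the natural requirement in gain scheduling. For real gains and smooth single-input plants, we prove the following.

1. If $n\ge2$ and exact controllability is assumed at one given time, no continuous design can keep the poles away from even one frequency (Theorem 1).
2. If it is assumed at all positive times, continuous pole placement is possible exactly when $n\ne2$ (Theorems 1 and 2).
3. For $n\ge3$, continuity on the plants with $d$ harmonics raises the worst gain on the rotated copies of a constant plant from $O(1)$ to the exact order $d\log d$ (Theorem 3).

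The closest earlier obstruction is in [3]: for a fixed plant, the gain cannot be continuous in the target, because the set of targets is not contractible. That argument does not apply here, since our target is fixed. Continuous pole placement for families of time invariant plants is treated in [6] and the works cited there. The topological ideas that we borrow are credited where they are used.

Section II states the problem. Section III proves the three theorems, except for the planar case, which is the example of Section IV.

**Notation:** The period is $1$ and $j^2=-1$. A prime denotes transposition, $I$ is the identity matrix, and $e_1,\dots,e_n$ is the canonical basis. The shift matrix $S$ has ones just above the diagonal and zeros elsewhere. $GL^+$ is the group of real $n\times n$ matrices of positive determinant. $\Phi_F$ solves $\dot\Phi=F\Phi$, $\Phi(0)=I$. Matrix norms are induced by the Euclidean norm, and cohomology has real coefficients.

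## II. Preliminaries and problem formulation

A *plant* is a real, $C^\infty$, periodic pair $\Sigma=(A,B)$, which stands for
$$\dot x=A(t)x+B(t)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R.$$
Plants carry the $C^\infty$ topology. A plant is controllable on an interval if there is no $\eta\ne0$ with $\eta'\Phi_A^{-1}B=0$ throughout that interval.

**Definition 1.** For $\tau>0$, $\mathcal C_\tau$ is the set of plants that are controllable on every interval of length $\tau$, and $\mathcal C_0:=\bigcap_{\tau>0}\mathcal C_\tau$. The set $\mathcal H_d$ consists of the plants of $\mathcal C_0$ whose entries are trigonometric polynomials of degree at most $d$.

These are the controllability notions of [1]. Indeed, the Fourier transform identifies the Gramian of the harmonic model over $[0,\tau]$ with multiplication, at each $s$, by the Gramian of the plant over $[s-\tau,s]$. So $\Sigma\in\mathcal C_\tau$ means exact controllability at time $\tau$. An analytic plant that is controllable on one interval belongs to $\mathcal C_0$.

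A *gain* is a real periodic row $K\in L^\infty$, used as $u=-Kx$. Its *monodromy* is $\Phi_{A-BK}(1)\in GL^+$. The closed loop *poles* are the numbers $\lambda$ for which $e^\lambda$ is an eigenvalue of the monodromy.

If the monodromy equals $P_0e^\Lambda P_0^{-1}$, then
$$P(t):=\Phi_{A-BK}(t)P_0e^{-\Lambda t},\qquad G:=KP\tag{2}$$
are periodic and solve (1), with $P$ invertible. Conversely, every invertible periodic solution of (1) with $GP^{-1}$ real is of this form. We can therefore work with gains, while $\Lambda$, $P$ and $G$ may be complex.

**Definition 2.** A *rule* on a set of plants, or on a parametrized family, is a continuous map from the plants, or the parameters, to the gains. It *misses a frequency* if some $\nu\in\mathbb R$ is never the imaginary part of a closed loop pole.

A rule that assigns fixed poles, exactly or with a small enough error, misses a frequency. The problem is to decide whether such rules exist and how large their gains must be.

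We use one more construction. For a smooth periodic $g:\mathbb R\to SO(n)$ with $g(0)=I$, the *rotated copy* of $\Sigma=(A,B)$ is
$$g\cdot\Sigma:=\big((\dot g+gA)g',\ gB\big).$$
This is $\Sigma$ written in the coordinates $gx$, so it has the same controllability properties. If $K$ gives $\Sigma$ the fundamental matrix $\Psi$, then $Kg'$ gives $g\cdot\Sigma$ the fundamental matrix $g\Psi$, with the same monodromy.

## III. Main results

### A. Every frequency occurs

Let $n\ge3$. For $a\in\mathbb R^3$, let $\hat a$ be the matrix of the cross product with $a$, padded with zeros to size $n$. Set
$$R_a(t):=I+\sin(2\pi t)\,\hat a+(1-\cos2\pi t)\,\hat a^2.$$
For $|a|=1$, this is the rotation of angle $2\pi t$ about $a$. Let $\Theta\subset\mathbb R^{3N}$ be the product of $N$ closed unit balls, let $X:=(\mathbb S^2)^N\subset\Theta$, and put
$$g_\theta:=R_{\theta_1}\cdots R_{\theta_N}.$$

**Lemma 1.** *Let $N\ge n\ge3$, $\tau>0$ and $\Sigma^\circ=(A^\circ,B^\circ)\in\mathcal C_\tau$. There is a family $\Sigma_\theta\in\mathcal C_\tau$, $\theta\in\Theta$, polynomial in $\theta$, with $\Sigma_v=g_v\cdot\Sigma^\circ$ for $v\in X$. If $\Sigma^\circ$ is constant, the family lies in $\mathcal H_{2N}$.*

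*Proof.* Let $\mathcal V$ be the space of $\mathbb R^n$-valued trigonometric polynomials of degree at most $2N$. For $\beta\in\mathcal V$, set
$$A_\theta:=(\dot g_\theta+g_\theta A^\circ)g_\theta',\qquad B_\theta:=g_\theta B^\circ+(N-|\theta|^2)\beta.$$
On $X$ these are the rotated copies. On $\Theta\setminus X$ we have $|\theta|^2<N$.

Cut $[0,1]$ into finitely many intervals of length at most $\tau/2$. It suffices to obtain controllability on each of them. Fix one, choose $4N+1$ distinct interior points $t_k$, and consider the equations
$$\eta'\Phi_{A_\theta}(t_k)^{-1}B_\theta(t_k)=0,\qquad |\theta|^2<N,\quad|\eta|=1,\quad\beta\in\mathcal V.$$
The values $\beta(t_k)$ can be prescribed freely, so the differentials of these equations are independent. Their solutions $(\theta,\eta,\beta)$ form a manifold of dimension
$$3N+(n-1)+\dim\mathcal V-(4N+1)<\dim\mathcal V.$$
Its projection to $\mathcal V$ has measure zero. Hence almost every $\beta$ works for all the intervals. If $\Sigma^\circ$ is constant, the degrees are at most $2N$, and analyticity gives the last assertion. ∎

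The next lemma shows that a rule which misses a frequency must produce complicated trajectories. It combines Bott's cycles in loop groups [7] with the finite dimensional approximation of loop spaces [8, §16], in the spirit of Gromov's bounds on the length of loops [9].

**Lemma 2.** *Suppose that a rule $K_\theta$ on the family of Lemma 1 misses a frequency. For $v\in X$, let $\Psi_v$ be the fundamental matrix of $A^\circ-B^\circ K_vg_v$. Let $0=t_0<\dots<t_L=1$ be such that, for all $v$ and $l$, the convex hull of $\Psi_v([t_{l-1},t_l])$ contains only invertible matrices. Then*
$$2N\le(L+1)n^2.$$

*Proof.* Write $\Phi_\theta$ for the closed loop fundamental matrix, so that $\Phi_v=g_v\Psi_v$ on $X$.

*Step 1: closing the trajectories.* The missed frequencies form a symmetric, $2\pi$-periodic set, which is open because $\Theta$ is compact. So some $\nu\in(0,\pi)$ is missed.

Let $\Pi_\theta$ be the spectral projector of $\Phi_\theta(1)$ for the eigenvalues with $\nu<|\arg|\le\pi$. It is real and continuous in $\theta$. Put $E_\theta:=I-2\Pi_\theta$. The segment from $\Phi_\theta(1)$ to $E_\theta$ lies in $GL^+$, because no positive eigenvalue is moved to $-1$ and no negative one is moved to $1$.

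Since $\Theta$ is contractible, the range and kernel bundles of $\Pi_\theta$ are trivial. Thus $E_\theta=h_\theta E_0h_\theta^{-1}$ with $h_\theta$ continuous and invertible. Fix a path $\Upsilon$ from $E_0$ to $I$ in $GL^+$. Define a loop $F_\theta$ by following $\Phi_\theta$, then the segment, then $h_\theta\Upsilon h_\theta^{-1}$.

For $v\in X$, define $F_v^\circ$ in the same way, with $\Psi_v$ in place of $\Phi_v$. If $g_v$ is extended by $I$ on the last two pieces, then $F_v=g_vF_v^\circ$ pointwise.

*Step 2: a cohomology class.* Let $\xi\in H^3(GL^+)$ be the class of the closed form $\operatorname{tr}\big((Y^{-1}dY)^3\big)$, which restricts to a volume form on $SO(3)$. For a map $f:U\times\mathbb S^1\to GL^+$, let $c(f)\in H^2(U)$ be the coefficient of the generator of $H^1(\mathbb S^1)$ in the Künneth decomposition of $f^*\xi$. This class is homotopy invariant and natural in $U$.

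For $n\ge3$ we have $H^1(GL^+)=H^2(GL^+)=0$. Multiplication therefore pulls $\xi$ back to $\xi\times1+1\times\xi$, and
$$c(f_1f_2)=c(f_1)+c(f_2).$$

The map $(a,t)\mapsto R_a(t)$ from $\mathbb S^2\times\mathbb S^1$ to $SO(3)$ has degree $\pm2$. Indeed, a generic rotation has two preimages, exchanged by the orientation preserving map $(a,t)\mapsto(-a,-t)$. Hence, on $X$,
$$c(g)=\kappa(x_1+\dots+x_N),\qquad\kappa\ne0,$$
where $x_i$ is the area class of the $i$-th sphere. As $F$ extends to $\Theta$, we have $c(F)=0$ on $X$. So $c(F^\circ)=-c(g)$ and
$$c(F^\circ)^N=(-\kappa)^NN!\,x_1\cdots x_N\ne0.\tag{3}$$

*Step 3: counting dimensions.* Replace $\Psi_v$ by its piecewise affine interpolant at the points $t_l$. By hypothesis, the straight homotopy between the two stays in $GL^+$. The new loop is determined by
$$\big(\Psi_v(t_1),\dots,\Psi_v(t_L),h_v\big)\in\mathbb R^{(L+1)n^2}.$$
Consider all tuples whose last entry is invertible and for which the same recipe gives a loop in $GL^+$. They form an open set $U$, and $c(F^\circ)$ is pulled back from $H^2(U)$. By (3), $H^{2N}(U)\ne0$. Therefore $2N\le\dim U$. ∎

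**Theorem 1.** *Let $n\ge2$ and $\tau>0$. There is a family of plants in $\mathcal C_\tau$, polynomial in a parameter that ranges over a compact convex set, on which no rule misses a frequency. For $n=2$, the family is a line segment in $\mathcal H_1$.*

*Proof.* The case $n=2$ is proved in Section IV-A. Let $n\ge3$. Choose a multiple $L$ of $n$ with $(n+1)/L\le\tau$, and put $t_l:=l/L$.

Set $A^\circ:=0$. On $[t_{l-1},t_l]$, let $B^\circ$ be $e_i$ times a nonzero bump function supported in the interior, where $i\equiv l\pmod n$. Every interval of length $\tau$ contains $n$ consecutive cells, so $\Sigma^\circ\in\mathcal C_\tau$.

On the $l$-th cell, every gain gives
$$\Psi(t)\Psi(t_{l-1})^{-1}=I+e_iy(t)'$$
for some vector $y(t)$. The determinant of this matrix is $1+y_i(t)$, and it is positive. This is a convex condition on $y$, so the convex hull hypothesis of Lemma 2 holds for every rule. It remains to take the family of Lemma 1 with $2N>(L+1)n^2$. ∎

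**Remark 1.** Fix any $\Lambda$. Adding a large multiple of $I$ to all the $A_\theta$ changes neither controllability nor the imaginary parts of the poles. It also ensures the disjoint spectra hypothesis of [1, Theorem 4], so the periodic solution of (1) is unique and continuous in $(\theta,G)$. By Theorem 1, no continuous choice of $G_\theta$ gives an invertible $P_\theta$ and a real gain for all $\theta$.

**Remark 2.** Theorem 1 explains the form of the sufficient condition in [1]. There, $\dot V=AV-VJ$ is a Floquet factorization, $G=B'V^{*-1}$ and $\Lambda=-J^*-\alpha I$. Substituting $P=WV^{*-1}$ in (1) gives
$$K=B'W^{-1},\qquad\dot W=AW+WA'+\alpha W-BB'.$$
On a compact family in $\mathcal C_\tau$ and for large $\alpha$, this is a rule, and it moves the poles horizontally. Arbitrarily fast decay can thus be obtained continuously, while no frequency can be excluded.

### B. A continuous rule

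We first steer the chain of integrators $\dot x=Sx+e_nu$. The use of small Gramian steps along a periodic closed loop motion comes from Brockett's program, see [3], [4]. Adding loops to make a family of curves flexible is the method of Little [10] and of Saldanha and Shapiro [11]. Here the number of steps must also vary continuously, and the gain must stay small.

**Lemma 3.** *Let $n\ge3$. There are an open ball $\mathcal Y$ centered at $e^S$, a constant $C$, and gains $k(\lambda,Y)$ on $[0,1]$, for $\lambda\ge0$ and $Y\in\mathcal Y$, such that:*

1. *$k$ is jointly continuous in $(\lambda,Y,t)$, vanishes near $t=0$ and $t=1$, and $k(0,e^S)=0$;*
2. *the transition matrix of $S-e_nk$ over $[0,1]$ is $Y$;*
3. *$|k_n|\le C(1+\lambda)$, and $|k_i|\le Ce^{-\lambda}\|Y-e^S\|$ for $i<n$.*

*Proof.* Fix a nonzero bump function $p\ge0$ supported in $(\frac12,1)$. Take $n$ disjoint closed intervals in $(0,\frac12)$, called windows, of total length $\sigma$. Let $\psi,q\ge0$ be smooth and supported in the windows, with $q\not\equiv0$ on each window and $\psi=1$ on the support of $q$. Set
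$$\rho:=e^{-\lambda\psi}+p\,\pi_\lambda,$$
where $\pi_\lambda$ is the unique polynomial of degree at most $n-2$ for which
$$\int_0^1t^i\rho\,dt=\int_0^1t^i\,dt,\qquad0\le i\le n-2.\tag{4}$$
Its coefficients are $O(\sigma)$, uniformly in $\lambda$. Fix $\sigma$ so small that $|p\pi_\lambda|\le\frac12$. Then $0<\rho\le\frac32$ and $|\dot\rho/\rho|\le C(1+\lambda)$. Moreover, $\rho=1$ near both ends and between the windows, $\rho=e^{-\lambda}$ on the support of $q$, and $\rho\equiv1$ when $\lambda=0$. As an element of $L^1$, $\rho$ extends continuously to $\lambda=\infty$.

The substitution $x=\operatorname{diag}(1,\dots,1,\rho)z$, $u=\dot\rho z_n+\rho w$ gives
$$\dot z=S_\lambda z+e_nw,$$
where $S_\lambda$ is $S$ with its $(n-1,n)$ entry replaced by $\rho$. By (4), $\Phi_{S_\lambda}(1)=e^S$. Put
$$b:=\Phi_{S_\lambda}^{-1}e_n,\qquad W_\lambda(t):=\int_0^tq\,bb'\,ds.$$

We claim that $W_\lambda(1)$ is invertible for all $\lambda\in[0,\infty]$. Otherwise, a nonzero row solution of $\dot\eta=-\eta S_\lambda$ has $\eta_n=0$ at a point of each window. Now $\dot\eta_n=-\rho\eta_{n-1}$, and $\eta_{n-1}$ is a polynomial of degree at most $n-2$. This polynomial has a zero strictly between any two consecutive such points. So it vanishes identically, and then $\eta=0$, a contradiction. By compactness, $W_\lambda(1)^{-1}$ is uniformly bounded.

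Define
$$E:=W_\lambda(1)^{-1}(e^{-S}Y-I),\qquad Z(t):=\Phi_{S_\lambda}(t)\big(I+W_\lambda(t)E\big).$$
Then $Z(0)=I$, $Z(1)=Y$ and $\dot Z=S_\lambda Z+e_nqb'E$. If $\mathcal Y$ is small enough, $Z^{-1}$ exists and is uniformly bounded. In the original coordinates, the feedback $w=qb'EZ^{-1}z$ has the gain
$$k=-\frac{\dot\rho}{\rho}\,e_n'-q\,b'EZ^{-1}\operatorname{diag}(\rho,\dots,\rho,1),$$
which has the three properties. ∎

For a Lipschitz path $\gamma:[0,1]\to GL^+$, define its *speed* as $|\gamma|:=\|\dot\gamma\gamma^{-1}\|_\infty$.

**Lemma 4.** *Let $n\ge3$ and let $\mathcal J$ be a compact interval of positive length. To each $C^1$ path $\gamma$ in $GL^+$ with $\gamma(0)=I$, one can associate a gain $k[\gamma]$ on $\mathcal J$ such that the transition matrix of $S-e_nk[\gamma]$ over $\mathcal J$ is $\gamma(1)$. The map $\gamma\mapsto k[\gamma]$ is continuous from $C^1$ to $L^\infty$, and*
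$$\|k[\gamma]\|_\infty\le C(2+|\gamma|)\log(2+|\gamma|),$$
*where $C$ depends only on $n$ and $\mathcal J$.*

*Proof.* A fixed scaling of time and of the coordinates reduces the problem to $\mathcal J=[0,1]$. Put $\mu:=C_1(1+|\gamma|)$, with $C_1\ge4$ chosen below. We build a gain on $[0,\mu]$ and then compress it.

*Step 1: a reference motion.* Let $\Xi_m$ be the real companion matrix with eigenvalues $2\pi j(2i-n-1)/m$, $1\le i\le n$. It tends to $S$ as $m\to\infty$. Fix an integer $m$ with $Q:=e^{\Xi_m}\in\mathcal Y$, and note that $Q^m=I$.

With $\zeta(s):=\min(1,\max(0,s))$, set for $l=0,1,\dots$
$$\lambda_l:=\zeta(\mu-l-1)\,n\log\mu,\qquad Q_l:=e^S+\zeta(\mu-l-2)(Q-e^S)\in\mathcal Y.$$
Define
$$\Omega(\mu):=e^{(\mu-\lfloor\mu\rfloor)S}Q_{\lfloor\mu\rfloor-1}\cdots Q_0.$$
This function is piecewise polynomial. It is continuous at the integers because $Q_l=e^S$ for $l\ge\mu-2$. It satisfies $\Omega(\mu+1)=\Omega(\mu)Q$, so it is $m$-periodic.

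Since $n\ge3$, the fundamental group of $GL^+$ is $\mathbb Z/2$. The loop traced by $\Omega^{-1}$ over two periods is therefore contractible. As $GL^+$ is open in the space of matrices, the contraction can be taken Lipschitz. We obtain a Lipschitz map $H(\mu,r)\in GL^+$, $2m$-periodic in $\mu$, with
$$H(\mu,0)=I,\qquad H(\mu,1)=\Omega(\mu)^{-1}.$$
In particular, the speed of $H(\mu,\cdot)$ is bounded independently of $\mu$.

*Step 2: the correction.* Let $D:=\operatorname{diag}(1,\mu,\dots,\mu^{n-1})$. Let $\Gamma$ follow, each in a quarter of $[0,1]$, the four paths
$$D^r,\qquad\gamma(r)D,\qquad D^{-r}\gamma(1)D,\qquad H(\mu,r)D^{-1}\gamma(1)D,\qquad0\le r\le1.$$
Then $\Gamma(0)=I$, $\Omega(\mu)\Gamma(1)=D^{-1}\gamma(1)D$, and $|\Gamma|\le C_2(\log\mu+|\gamma|)$ with $C_2$ independent of $C_1$. Put $r_l:=\min(1,l/(\mu-3))$ and
$$Y_l:=Q_l\,Q^l\,\Gamma(r_{l+1})\Gamma(r_l)^{-1}Q^{-l}.$$
For $l\ge\mu-3$ we have $Y_l=Q_l$. For $l<\mu-3$ we have $Q_l=Q$ and
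$$\|\Gamma(r_{l+1})\Gamma(r_l)^{-1}-I\|\le e^{|\Gamma|/(\mu-3)}-1.$$
The right side tends to zero as $C_1\to\infty$, uniformly in $\gamma$. Since $Q$ has finitely many powers, we can fix $C_1$ so that all the $Y_l$ lie in $\mathcal Y$.

Apply $k(\lambda_l,Y_l)$ on $[l,l+1]$, and call the resulting gain $\tilde k$. It vanishes on the cells with $l\ge\mu-1$, and it is jointly continuous in $\gamma$ and time. The factors with $l<\mu-3$ telescope, so the transition matrix over $[0,\mu]$ is
$$\Omega(\mu)\Gamma(1)=D^{-1}\gamma(1)D.$$

*Step 3: compression.* Set
$$k[\gamma](t):=\tilde k(\mu t)\operatorname{diag}(\mu^n,\mu^{n-1},\dots,\mu).$$
If $z$ is a trajectory for $\tilde k$, then $Dz(\mu t)$ is a trajectory for $k[\gamma]$. The transition matrix over $[0,1]$ is thus $\gamma(1)$.

On each cell, either $\lambda_l=n\log\mu$ or $Y_l=e^S$. By Lemma 3, the first $n-1$ entries of $k[\gamma]$ are $O(1)$, and the last one is $O(\mu\log\mu)$. ∎

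**Theorem 2.** *Let $n\ne2$ and $M\in GL^+$. There is a rule on $\mathcal C_0$ that gives every plant the monodromy $M$. Consequently, if $e^\Lambda$ is similar to $M$, then (1) has a periodic solution $(P,G)$, with $P$ invertible, that is continuous in $\Sigma\in\mathcal C_0$.*

*Proof.* The second assertion follows from the first and (2). For $n=1$, take $K=B\big(\int_0^1A-\log M\big)/\int_0^1B^2$. Now let $n\ge3$.

*Step 1: local gains.* Put $b_1:=B$, $b_{i+1}:=Ab_i-\dot b_i$ and $\Delta:=\det[b_1\cdots b_n]$. Up to a nonvanishing factor, $\Delta$ is the Wronskian of the entries of $\Phi_A^{-1}B$. Functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval. So, for $\Sigma\in\mathcal C_0$, $\Delta$ does not vanish identically on any interval.

Suppose that $\Delta$ has no zero on $\mathcal J=[t^-,t^+]$. We use Silverman's canonical form [12]. Let $c_1$ be the last row of $[b_1\cdots b_n]^{-1}$, let $c_{i+1}:=\dot c_i+c_iA$, and let $O$ have the rows $c_1,\dots,c_n$. Then $O$ is invertible, and $z=Ox$ satisfies
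$$\dot z=Sz+e_n(u+c_{n+1}x).$$
Define on $\mathcal J$, and extend by zero to $[0,1]$, the gain
$$K^{\mathcal J}(\Sigma,\gamma):=c_{n+1}+k\big[O(t^-)\gamma\,O(t^-)^{-1}\big]\,O.\tag{5}$$
It is continuous in $(\Sigma,\gamma)$. Its transition matrix over $\mathcal J$ is $O(t^+)^{-1}O(t^-)\gamma(1)$.

*Step 2: a cover.* Each plant of $\mathcal C_0$ has a neighborhood on which $\Delta$ has no zero on some fixed compact interval in $(\frac12,1)$. The space $\mathcal C_0$ is separable and metrizable. Every open cover of such a space has a countable open refinement in which each member meets only finitely many others [13]. Let $U_1,U_2,\dots$ be such a refinement, with intervals $\mathcal J_1,\mathcal J_2,\dots$.

Choose distinct interior points $t_i\in\mathcal J_i$. Shrink $\mathcal J_i$ around $t_i$ to a radius smaller than $|t_i-t_l|/2$ for the finitely many $l\ne i$ with $U_l\cap U_i\ne\emptyset$. Overlapping sets now have disjoint intervals.

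We add one more set, which is needed only for Theorem 3. Fix a constant controllable plant $\Sigma^\circ$, and let $\mathcal R$ be the set of its rotated copies. The matrix $[b_1\cdots b_n]$ of $g\cdot\Sigma^\circ$ is $g$ times that of $\Sigma^\circ$. So $g$ can be recovered continuously from the plant, and $\mathcal R$ is closed. It lies in the open set $U_0$ of the plants for which $\Delta$ has no zero. Put $\mathcal J_0:=[0,\frac12]$ and $t_0:=\frac14$, and remove $\mathcal R$ from every $U_i$ with $i\ge1$.

The cover $(U_i)_{i\ge0}$ is locally finite. Take a partition of unity $(\phi_i)$ with $\operatorname{supp}\phi_i\subset U_i$. Take also continuous functions $s_i$, supported in $U_i$ and equal to $1$ on $\operatorname{supp}\phi_i$.

*Step 3: sharing the correction.* Write $\mathcal J_i=[t_i^-,t_i^+]$ and let $I$ also denote the constant path. Set
$$F:=A-B\sum_is_i(\Sigma)K^{\mathcal J_i}(\Sigma,I).$$
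Fix a smooth path $M(r)$ from $I$ to $M$ in $GL^+$, and put $\delta(r):=\Phi_{rF}(1)^{-1}M(r)$. This path starts at $I$. It is continuous in $\Sigma$ for the $C^1$ norm, because
$$\partial_r\Phi_{rF}(1)=\Phi_{rF}(1)\int_0^1\Phi_{rF}^{-1}F\,\Phi_{rF}\,dt.\tag{6}$$
With $\sigma_i:=\sum_{l:\,t_l<t_i}\phi_l$, define
$$\gamma_i(r):=\Phi_F(t_i^-)\,\delta(\sigma_i+r\phi_i)\,\delta(\sigma_i)^{-1}\,\Phi_F(t_i^-)^{-1},$$
$$K_\Sigma:=\sum_is_i(\Sigma)K^{\mathcal J_i}(\Sigma,\gamma_i).$$
The sums are locally finite, so $K_\Sigma$ is a rule. For each $\Sigma$, its nonzero terms are supported on disjoint intervals.

Compare its fundamental matrix $\Phi$ with $\Phi_F$. If $\phi_i=0$, then $\gamma_i\equiv I$ and the $i$-th term is the same as in $F$. If $\phi_i>0$, then $s_i=1$, and the transition matrix over $\mathcal J_i$ is that of $F$ multiplied on the right by $\gamma_i(1)$. Induction over the intervals with $\phi_i>0$, in order of time, gives
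$$\Phi(t_i^+)=\Phi_F(t_i^+)\,\delta(\sigma_i+\phi_i).$$
Hence $\Phi(1)=\Phi_F(1)\delta(1)=M$. ∎

Since $\mathcal H_1\subset\mathcal C_0$, Theorem 1 shows that the exception $n=2$ is necessary for every $M$.

### C. The size of the gain

Fix a constant controllable plant $\Sigma^\circ$. Let $\mathcal R_d\subset\mathcal H_d$ be the set of its rotated copies $g\cdot\Sigma^\circ$ for which $g$ is a trigonometric polynomial of degree at most $d/2$.

If $K^\circ$ gives $\Sigma^\circ$ the monodromy $M$, then $K^\circ g'$ does the same for $g\cdot\Sigma^\circ$, and its norm does not depend on $g$. For large $d$, these gains cannot be extended to a pole placement rule on $\mathcal H_d$.

**Theorem 3.** *Let $n\ge3$.*

*(a) There are $c>0$ and $d_0$, depending only on $\Sigma^\circ$, such that for $d\ge d_0$ every rule on $\mathcal H_d$ that misses a frequency satisfies*
$$\sup_{\Sigma\in\mathcal R_d}\|K_\Sigma\|_\infty\ge c\,d\log d.$$

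*(b) For every $M\in GL^+$, there are a constant $C$ and a rule on $\mathcal C_0$ with monodromy $M$ such that, for all $d\ge2$,*
$$\sup_{\Sigma\in\mathcal R_d}\|K_\Sigma\|_\infty\le C\,d\log d.$$

*Proof.* (a) Restrict the rule to the family of Lemma 1 with $N=\lfloor d/2\rfloor$. For $v\in X$ we have $\Sigma_v\in\mathcal R_d$. Put $\kappa:=\sup_{v\in X}\|K_v\|_\infty$.

The convex hull hypothesis of Lemma 2 is invariant under a constant change of basis, so we check it in a basis where $B^\circ=e_n$. There,
$$\|A^\circ-B^\circ K_vg_v\|_\infty\le a:=C_0(1+\kappa),$$
where $C_0$ is a large constant depending only on $\Sigma^\circ$. Cut $[0,1]$ into $L:=\lceil(n+3)a/\log a\rceil$ cells of length $h=1/L$, and put $w:=a^{1/(n+3)}\ge e^{ah}$.

On the $l$-th cell, $Z(t):=\Psi_v(t)\Psi_v(t_{l-1})^{-1}$ satisfies $\|Z\|\le w$. The gain does not enter the first $n-1$ equations, so the first $n-1$ rows of $Z-I$ have norm at most $\|A^\circ\|hw\le1$. Both bounds pass to every $Y$ in the convex hull of the $Z(t)$. By multilinearity of the determinant,
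$$|\det Y-Y_{nn}|\le C_3hw^2,\tag{7}$$
where $C_3$ depends only on $n$ and $A^\circ$.

Liouville's formula gives $\det Z(t)\ge w^{-n}$. By (7), $Z_{nn}(t)\ge w^{-n}-C_3hw^2$, and this bound passes to $Y_{nn}$. Using (7) again,
$$\det Y\ge w^{-n}\big(1-2C_3hw^{n+2}\big).$$
Since $hw^{n+2}\le a^{-1/(n+3)}\log a$, the right side is positive when $C_0$ is large.

Lemma 2 now gives $d-1\le(L+1)n^2$. Thus $a/\log a\ge c_1d$ for some $c_1>0$, and so $a\ge c_1d\log(c_1d)$. This proves (a).

(b) Take the rule of Theorem 2, built with the given $\Sigma^\circ$. On $\mathcal R$ we have $\phi_0=s_0=1$, and all the other terms vanish. For $g\cdot\Sigma^\circ$, the rows $c_i$ are those of $\Sigma^\circ$ multiplied by $g'$. Hence $O$, $O^{-1}$, $c_{n+1}$ and $F-\dot gg'$ are bounded independently of $g$.

The matrix $\dot gg'$ is skew-symmetric, so $\Phi_{rF}(t)$ and its inverse are uniformly bounded for $r,t\in[0,1]$. Bernstein's inequality gives $\|\dot g\|_\infty\le\pi d$. By (6), the speed of $\gamma_0$ is at most a constant times $d$. The bound follows from (5) and Lemma 4. ∎

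## IV. Illustrative example

### A. A segment of planar plants

Identify $\mathbb R^2$ with $\mathbb C$. For $\theta\in[0,1]$ and a real input $u$, consider
$$\dot z=j\omega_\theta z+\big(1-\theta+\theta e^{2\pi jt}\big)u,\qquad\omega_\theta:=2\pi(4\theta-1).\tag{8}$$
We show that this segment proves Theorem 1 for $n=2$.

*Controllability.* The plant (8) is uncontrollable only if
$$(1-\theta)e^{-j\omega_\theta t}+\theta e^{j(2\pi-\omega_\theta)t}$$
stays on a real line through the origin. Its frequencies must then be symmetric about zero, with equal amplitudes at opposite frequencies. For $\theta\in\{0,1\}$ there is a single frequency, and it is not zero. For $0<\theta<1$ we would need $\theta=\frac12$ and $\omega_\theta=\pi$, but $\omega_{1/2}=2\pi$. The segment therefore lies in $\mathcal H_1$.

*Rotation numbers.* Let $K_\theta$ be a rule, and let $\varphi(t)$ be a continuous argument of a nonzero closed loop solution. The limit $\varrho_\theta:=\lim_{t\to\infty}\varphi(t)/t$ is the rotation number of the lifted circle homeomorphism $\varphi(0)\mapsto\varphi(1)$. It is independent of the solution and continuous in $\theta$ [14, Section 11.1].

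The eigenvalues of the monodromy have arguments $\pm\varrho_\theta$ modulo $2\pi$. For real eigenvalues, this is seen by following an eigenvector. Otherwise, the monodromy is conjugate to a positive multiple of a rotation.

For $\theta\in\{0,1\}$, the angle $\psi:=\varphi-2\pi\theta t$ satisfies
$$\dot\psi=\omega_\theta-2\pi\theta-\frac{u}{|z|}\sin\psi,\qquad\frac{|u|}{|z|}\le\|K_\theta\|_\infty.$$
Near each multiple of $\pi$, $\dot\psi$ is negative if $\theta=0$ and positive if $\theta=1$, whatever the gain. So, for $t\ge0$, $\psi$ is bounded above in the first case and below in the second. This gives
$$\varrho_0\le0,\qquad\varrho_1\ge2\pi.$$
By continuity, $\varrho_\theta$ takes every value in $[0,2\pi]$. No frequency is missed, and Theorem 1 is proved. ∎

### B. Open question

One parameter suffices for the obstruction when $n=2$. For $n\ge3$ and $\tau\le1$, our family has $O(n^3/\tau)$ parameters. We do not know the least possible number, nor whether it must tend to infinity as $\tau\to0$.

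## V. Conclusion

For real gains and smooth single-input plants, we have determined when the parameter $G$ of [1] can be chosen continuously for a fixed target. Under exact controllability at one given time, this is impossible for all $n\ge2$. Under exact controllability at all positive times, it is possible for every monodromy in $GL^+$ exactly when $n\ne2$. For $n\ge3$, the rule uses a partition of unity and is not a closed formula. On the rotated copies of a constant plant, however, no continuous design for all controllable plants with $d$ harmonics can improve its gain order $d\log d$.

## References

[1] P. Riedinger and J. Daafouz, "Harmonic pole placement," arXiv:2203.09140, 2022.

[2] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, 1969.

[3] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\mathbb R)$," arXiv:2411.18766, 2024.

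[4] F. Liu, Y. Zhang and P. Tsiotras, "Reachability analysis of the state transition and state covariance matrices for an LTV system," arXiv:2604.24691, 2026.

[5] M. Valášek and N. Olgaç, "Efficient pole placement technique for linear time-variant SISO systems," *IEE Proc. Control Theory Appl.*, vol. 142, 1995.

[6] M. Schönlein and F. Wirth, "Ensemble feedback methods for families of linear systems," arXiv:2606.22192, 2026.

[7] R. Bott, "The space of loops on a Lie group," *Michigan Math. J.*, vol. 5, 1958.

[8] J. Milnor, *Morse Theory*. Princeton University Press, 1963.

[9] M. Gromov, "Homotopical effects of dilatation," *J. Differential Geom.*, vol. 13, 1978.

[10] J. A. Little, "Nondegenerate homotopies of curves on the unit 2-sphere," *J. Differential Geom.*, vol. 4, 1970.

[11] N. C. Saldanha and B. Shapiro, "Spaces of locally convex curves in $S^n$ and combinatorics of the group $B_{n+1}$," arXiv:math/0703803.

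[12] L. M. Silverman, "Transformation of time-variable systems to canonical (phase-variable) form," *IEEE Trans. Automat. Control*, vol. 11, 1966.

[13] K. Morita, "Star-finite coverings and the star-finite property," *Math. Japonicae*, vol. 1, 1948.

[14] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
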